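# Training Crammer and Singer's Gaussian Kernel Machine at Fixed Tolerance: A Conditionally Optimal Exponent for Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of training Crammer and Singer's machine with the Gaussian kernel on $l$ samples in $R^n$ and $m\le l$ classes. Let the regularization parameter $\beta$ and the tolerance $\epsilon$ lie in $(0,1]$. For every fixed $\zeta>0$, a randomized multilevel decomposition method reduces the largest KKT violation to $\beta\epsilon$ in $(n/(\beta\epsilon))^{O(1)}\,l^{\zeta}(l^{9/5}+lm)$ real arithmetic operations. Nothing is assumed about the data or the bandwidth. Conversely, suppose that the Orthogonal Vectors hypothesis holds in the same machine model, and fix $\beta$ and $\epsilon\le1/4$. Then no algorithm with polynomial dependence on $n$ handles $m\le l^\theta$ classes with an exponent of $l$ below $1+\theta$. Under this hypothesis, the optimal exponent is therefore exactly $1+\theta$ for $4/5\le\theta\le1$, and it is less than 2 if and only if $\theta<1$.

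## 1 Introduction

Suppose that samples $\mathbf x_1,\dots,\mathbf x_l\in R^n$ carry labels $y_i\in\{1,\dots,m\}$, where $2\le m\le l$. The machine of Crammer and Singer [9] classifies a point $\mathbf x$ by the largest of the $m$ scores $\sum_i\alpha_{i,r}K(\mathbf x,\mathbf x_i)$. Its $lm$ coefficients solve a single quadratic program. We ask how the cost of this program grows with $l$ and $m$ for the Gaussian kernel $K(\mathbf x,\mathbf x')=e^{-\gamma\|\mathbf x-\mathbf x'\|^2}$, when the regularization parameter $\beta$ and the stopping tolerance $\epsilon$ are held fixed.

Niu and Yuan [17] gave a parallel decomposition method for this model and proved its global convergence. They identified the gradient update as the source of most kernel evaluations. On three data sets with at most ten classes they observed training times near $l^{1.8}$, but they gave no complexity bound. The standard guarantees at fixed $\beta$ and $\epsilon$ are quadratic in $l$. Decomposition methods [11] and stochastic dual methods [23] make about $l$ updates, and each update needs a column of the kernel matrix.

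There are two main ways of avoiding this cost. The first replaces the kernel matrix by one of low rank [20, 3]. The rank required is governed by the statistical dimension, which can be proportional to $l$ when $\beta$ is fixed. Almost linear training time is known in logarithmic dimension for data of small radius [10]. The second way approximates products with the kernel matrix by density estimation. It gives subquadratic time for nonnegative vectors [22], and for signed vectors when the entries of the matrix sum to $O(l)$ [12]. Even an unrestricted subquadratic product would not settle the multiclass problem, because applying it class by class multiplies its cost by $m$.

On the negative side, there are lower bounds for algorithms that see only kernel entries [7]. Backurs, Indyk and Schmidt [5] proved a conditional quadratic lower bound for all algorithms, but it requires superpolynomially small error.

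We prove an upper and a lower bound for the stopping test of Crammer and Singer, which bounds the KKT violation of every sample by $\beta\epsilon$. For $\beta,\epsilon\in(0,1]$ and any fixed $\zeta>0$, a randomized algorithm meets this test in

$$\Big(\frac{n}{\beta\epsilon}\Big)^{O(1)}\,l^{\zeta}\,\big(l^{9/5}+lm\big)\tag{1.1}$$

operations (Theorem 4.1). The number of classes enters only through the additive term $lm$, which is the number of variables. Under the Orthogonal Vectors hypothesis, the exponent of this term cannot be lowered (Theorem 5.2). This holds for every fixed $\beta\le1$ and $\epsilon\le1/4$, even if only the list of support vectors is requested. The two bounds meet when $m\ge l^{4/5}$. These are worst-case asymptotic results. The bound (1.1) is subquadratic only when $n$ is at most a small power of $l$, and the agreement of $9/5$ with the exponent observed in [17] is a coincidence.

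The upper bound rests on one observation. If a working set subproblem is solved to within half of its initial gap, then the squared kernel norm of the step, *summed over all classes*, is at most a constant times that gap. So only a few classes can move far, and the others can share a small set of random features.

Several of our tools come from earlier work. Entropy smoothing is due to Nesterov [16], and Lemma 2.2 follows the analysis of dual coordinate ascent [23]. The probes of Lemma 3.2 are tensor train random projections [21, 3]. Lemma 3.3 combines randomized tensor train compression [19, 4] with the idea of sampling only what remains after a low rank part is removed [15]. Fast matrix multiplication was applied to tensor products in [18, 25]. The lower bound uses the protocol of Aaronson and Wigderson [1] in the manner of Abboud, Rubinstein and Williams [2].

Section 2 presents the decomposition algorithm and proves its convergence with inexact gradient updates. Section 3 shows how to compute these updates, and Section 4 adds up the cost. The lower bound is proved in Section 5, and Section 6 concludes.

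## 2 The Multilevel Decomposition Algorithm

Write $\alpha_i\in R^m$ for the $i$th row of $\alpha$, and put $z_i=e_{y_i}-\alpha_i$. Let $\|\alpha\|_K^2=\mathrm{tr}(\alpha^TK\alpha)$. The dual problem of [9] is

$$\min_\alpha\ f(\alpha)=\tfrac12\|\alpha\|_K^2-\beta\sum_i\alpha_{i,y_i}\qquad s.t.\quad z_i\ge0,\ \ \sum_rz_{i,r}=1,\ \ \forall i.\tag{2.1}$$

Its gradient is $F(\alpha)=K\alpha-\beta Y$, where $Y$ has rows $e_{y_i}$. Sample $i$ is a support vector if $\alpha_i\ne0$. We call a feasible $\alpha$ an *$\epsilon$-solution* if

$$\psi_i(\alpha):=\max_rF_{i,r}(\alpha)-\min_{r:\,z_{i,r}>0}F_{i,r}(\alpha)\le\beta\epsilon,\qquad\forall i.\tag{2.2}$$

The test in [17] uses the quantities $\sum_rz_{i,r}(\max_{r'}F_{i,r'}-F_{i,r})$, which are at most $\psi_i$. An $\epsilon$-solution therefore passes that test too. By convexity it also satisfies $f(\alpha)-\min f\le\beta\epsilon l$.

Throughout, $0<\beta,\epsilon\le1$. In this section $K$ is any positive semidefinite matrix with $K_{i,i}\le1$. We count operations on a real RAM without a floor function. It has arithmetic, comparisons, square roots, $\exp$, $\ln$, sine and cosine on $[-1,1]$, and uniform and normal random numbers. Rounding errors are not analyzed.

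### 2.1 The Decomposition Framework

Fix a number of levels $D$ and a constant $C$ that is sufficiently large in terms of $D$. Set

$$\mu=\frac{\beta\epsilon}{16l^2},\qquad\tau=\frac{\beta\epsilon}{2\ln(2/\mu)},\qquad\sigma=\frac{\tau}{1+\tau},\qquad\delta=\Big(\frac\tau l\Big)^C,$$

$$Q=\lceil l^{1/D}\rceil,\qquad T=\Big\lceil\frac{32Q}{\tau}\ln\frac1\delta\Big\rceil,\qquad\eta=\frac{\tau^{3/2}}{6T}.\tag{2.3}$$

Note that $\tau\le\beta\epsilon/9$ and $\tau\ln m\le1$. We use the pair of dual norms

$$\|\Delta\|=\Big(\sum_i\|\Delta_i\|_1^2\Big)^{1/2},\qquad\|E\|_*=\Big(\sum_i\|E_i\|_\infty^2\Big)^{1/2},$$

and $|E|_{\max}$ denotes the largest absolute entry. The function $H(z)=\sum_rz_r\ln z_r$ takes values in $[-\ln m,0]$ on the simplex, and it is 1-strongly convex there in the $\ell_1$ norm.

A *subproblem* consists of an index set $I$, a feasible starting point $\alpha^{(0)}\in R^{I\times m}$ and a matrix $G^{(0)}\in R^{I\times m}$. It asks for the minimum, over feasible $\alpha\in R^{I\times m}$, of

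$$\Psi(\alpha)=\langle G^{(0)},\alpha-\alpha^{(0)}\rangle+\tfrac12\|\alpha-\alpha^{(0)}\|_K^2+\tau\sum_{i\in I}H(z_i).\tag{2.4}$$

Here $K$ is restricted to $I$. For a perturbation $E\in R^{I\times m}$, define the gap

$$\Gamma_E(\alpha)=\Psi(\alpha)+\langle E,\alpha\rangle-\min_{\alpha'}\{\Psi(\alpha')+\langle E,\alpha'\rangle\}.$$

Let $G$ be the gradient of the first two terms of (2.4) at the current point. An *elementary step* at sample $i$ replaces $z_i$ by $(1-\sigma)z_i+\sigma\hat z_i$, where $\hat z_i$ is the probability vector proportional to $(e^{G_{i,r}/\tau})_r$.

An *$\eta$-product* of $\Delta\in R^{I\times m}$ is a matrix $U$ with

$$|U-K_{I,I}\Delta|_{\max}\le\eta\,\|\Delta\|_K/\sqrt{\#I}.\tag{2.5}$$

In this section we assume a routine that returns an $\eta$-product with probability at least $1-\delta$, using fresh randomness in each call.

**Algorithm 1** Solve$(d,I,\alpha^{(0)},G^{(0)})$, for $\#I\le Q^d$

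> **Step 0. Single Sample.** If $d=0$, make $\lceil1/\sigma\rceil$ elementary steps with exact gradients and return the result. Otherwise set $s=0$.
>
> **Step 1. Working Set Selection.** Draw $Q^{d-1}$ indices independently and uniformly from $I$. Let $\mathcal B$ be the set of indices drawn.
>
> **Step 2. Subproblem Solution.** Form $\alpha^{(s+1)}$ by replacing the rows of $\alpha^{(s)}$ in $\mathcal B$ with Solve$(d-1,\mathcal B,\alpha^{(s)}_{\mathcal B},G^{(s)}_{\mathcal B})$.
>
> **Step 3. Gradient Update.** Form $G^{(s+1)}$ by adding an $\eta$-product of $\alpha^{(s+1)}-\alpha^{(s)}$ to $G^{(s)}$.
>
> **Step 4. Termination.** Set $s:=s+1$. If $s=T$, return $\alpha^{(T)}$. Otherwise go to Step 1.

**Lemma 2.1.** *Let $\alpha^E$ minimize $\Psi+\langle E,\cdot\rangle$. For every feasible $\alpha$ and every $E'$,*

$$\Gamma_E(\alpha)\ge\tfrac12\|\alpha-\alpha^E\|_K^2+\tfrac\tau2\|\alpha-\alpha^E\|^2,\tag{2.6}$$

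$$\sqrt{\Gamma_{E+E'}(\alpha)}\le\sqrt{\Gamma_E(\alpha)}+\|E'\|_*/\sqrt{2\tau}.\tag{2.7}$$

*Proof.* Inequality (2.6) follows from the optimality of $\alpha^E$ and the strong convexity of $H$. Put $h=\Gamma_E(\alpha)$. Applying (2.6) to $\alpha$ and to the competing point $\alpha'$ gives

$$\begin{aligned}\Gamma_{E+E'}(\alpha)&\le h+\langle E',\alpha-\alpha^E\rangle+\max_{\alpha'}\Big\{\langle E',\alpha^E-\alpha'\rangle-\tfrac\tau2\|\alpha'-\alpha^E\|^2\Big\}\\&\le h+\|E'\|_*\sqrt{2h/\tau}+\|E'\|_*^2/(2\tau).\end{aligned}$$

The last expression is the square of the right side of (2.7). □

### 2.2 The Working Set Selection Rule

**Lemma 2.2.** *Consider a subproblem with $t=\#I$ samples and a feasible point with gap $h$. An elementary step at a uniformly random sample leaves an expected gap of at most $(1-\sigma/t)h$. Moreover, let $h_{\mathcal B}$ be the decrease obtained by exact minimization over the set $\mathcal B$ of Step 1. Then $\mathbb E\,h_{\mathcal B}\ge\tau h/(4Q)$.*

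*Proof.* The vector $\hat z_i$ maximizes $\langle G_i,z\rangle-\tau H(z)$ on the simplex. Put

$$\pi_i=\langle G_i,\hat z_i-z_i\rangle-\tau H(\hat z_i)+\tau H(z_i).$$

The quadratic part of $\Psi$ lies above its linearization, so $\sum_i\pi_i\ge h$. Since $K_{i,i}\le1$, the step at $i$ changes $\Psi$ by at most

$$-\sigma\pi_i+\tfrac12\big(\sigma^2-\tau\sigma(1-\sigma)\big)\|\hat z_i-z_i\|_1^2=-\sigma\pi_i.$$

This proves the first claim.

Exact minimization over $\mathcal B$ is at least as good as making elementary steps at the $Q^{d-1}$ drawn indices one after another. As $t\le Q^d$, we get

$$\mathbb E\,h_{\mathcal B}\ge(1-e^{-\sigma/Q})h\ge\frac{\sigma h}{2Q}\ge\frac{\tau h}{4Q}.\qquad\square$$

### 2.3 Convergence Proof

The errors made in Step 3 are never corrected. We regard them as a perturbation of the linear term. They shrink as the gap shrinks, so the iterates converge to high accuracy for the perturbed problem.

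**Lemma 2.3.** *Let $h=\Gamma_0(\alpha^{(0)})$ and $t=\#I$, and let $\alpha$ be the output of Algorithm 1. With probability at least $1-(3T)^d\delta$ we have $\Gamma_0(\alpha)\le h/2$ and, if $d\ge1$, there is a matrix $E$ with*

$$|E|_{\max}\le\tau\sqrt{\tau h/t},\qquad\Gamma_E(\alpha)\le\delta h.\tag{2.8}$$

*Proof.* We use induction on $d$. The case $d=0$ follows from Lemma 2.2 with $t=1$.

Let $d\ge1$. Modify the run as follows. A recursive answer that does not halve its gap is replaced by the exact minimizer, and an answer that violates (2.5) is replaced by the exact product. The modified run differs from the true one with probability at most $T((3T)^{d-1}+1)\delta$. It suffices to show that the modified run fails with probability at most $\delta$.

Define

$$E^{(s)}=G^{(s)}-G^{(0)}-K_{I,I}(\alpha^{(s)}-\alpha^{(0)}),\qquad h_s=\Gamma_{E^{(s)}}(\alpha^{(s)}).$$

Up to a constant, the subproblem in Step 2 is the restriction of $\Psi+\langle E^{(s)},\cdot\rangle$ to the rows in $\mathcal B$. Its initial gap is $h_{\mathcal B}\le h_s$, and its final gap is at most $h_{\mathcal B}/2$. By (2.6) for this subproblem,

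$$\|\alpha^{(s+1)}-\alpha^{(s)}\|_K\le\sqrt{2h_{\mathcal B}}+\sqrt{h_{\mathcal B}}\le3\sqrt{h_s}.$$

Hence (2.5) gives

$$|E^{(s+1)}-E^{(s)}|_{\max}\le3\eta\sqrt{h_s/t},\qquad\|E^{(s+1)}-E^{(s)}\|_*\le3\eta\sqrt{h_s}.\tag{2.9}$$

Put $\nu=3\eta/\sqrt\tau=\tau/(2T)$. By (2.7),

$$\sqrt{h_{s+1}}\le\sqrt{h_s-h_{\mathcal B}/2}+\nu\sqrt{h_s}.\tag{2.10}$$

In particular $\sqrt{h_s}\le(1+\nu)^T\sqrt h\le2\sqrt h$ for all $s$. Summing (2.9) gives $|E^{(T)}|_{\max}\le6\eta T\sqrt{h/t}$, which is the first part of (2.8).

Squaring (2.10) gives $h_{s+1}\le h_s-h_{\mathcal B}/2+3\nu h_s$. We have $3\nu\le\tau/(16Q)$, so Lemma 2.2 yields

$$\mathbb E\,h_{s+1}\le\Big(1-\frac{\tau}{16Q}\Big)\mathbb E\,h_s.$$

Thus $\mathbb E\,h_T\le\delta^2h$. By Markov's inequality, the second part of (2.8) holds with probability at least $1-\delta$. Finally, (2.7) and (2.8) give $\sqrt{\Gamma_0(\alpha)}\le(\sqrt\delta+\tau)\sqrt h\le\sqrt{h/2}$. □

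To train the machine, we compute $\hat\alpha=\text{Solve}(D,\{1,\dots,l\},0,-\beta Y)$ and then *truncate* it. In each vector $z_i$, the entries below $\mu$ are set to zero and their mass is added to a largest entry.

**Theorem 2.4.** *With probability at least $1-(3T)^D\delta$, the truncated point $\alpha$ is an $\epsilon$-solution of (2.1) for every kernel matrix $K'$ with $|K'-K|_{\max}\le\delta$.*

*Proof.* Here $\Psi=f+\tau\sum_iH(z_i)$, so $h\le\beta l+\tau l\ln m\le2l$. Assume (2.8). Then $|E|_{\max}\le\tau\sqrt{2\tau}\le\beta\epsilon/18$. By (2.6) and the choice of $C$,

$$|\hat\alpha-\alpha^E|_{\max}\le2\sqrt{l\delta/\tau}\le\mu/2.$$

Therefore $|\alpha-\alpha^E|_{\max}\le m\mu$. Put $F^E=K\alpha^E-\beta Y+E$. All entries of $K$ and $\alpha$ lie in $[-1,1]$, so

$$|K'\alpha-\beta Y-F^E|_{\max}\le l\delta+lm\mu+|E|_{\max}\le\beta\epsilon/4.\tag{2.11}$$

Optimality of $\alpha^E$ means that $z^E_i$ is proportional to $(e^{F^E_{i,r}/\tau})_r$. If $z_{i,r}>0$ after truncation, then $z^E_{i,r}\ge\mu/2$. Consequently

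$$F^E_{i,r}\ge\max_{r'}F^E_{i,r'}-\tau\ln(2/\mu)=\max_{r'}F^E_{i,r'}-\beta\epsilon/2.$$

Together with (2.11), this gives (2.2) for $K'$. □

## 3 Approximate Kernel Products for the Gradient Update

In this section, vector norms are Euclidean and unmarked matrix norms are spectral. Let $\omega(x,y,z)$ be the exponent of multiplying a $t^x\times t^y$ matrix by a $t^y\times t^z$ matrix, and let $\omega=\omega(1,1,1)$. We use the following published facts.

- The function $\omega(x,y,z)$ is symmetric, monotone, homogeneous and subadditive, hence convex [14]. It is at most $x+y+z$.
- We have $\omega<2.38$ [8] and $\omega(1,0.3,1)=2$ [13].
- For every $\zeta>0$, the Cholesky factor of an $a\times a$ positive definite matrix and its inverse can be computed in $O(a^{\omega+\zeta})$ operations by block recursion [6].
- Suppose that independent positive semidefinite $N\times N$ matrices have norms at most $R$ and that their sum has mean $I$. Then the sum dominates $I/2$ with probability at least $1-Ne^{-1/(8R)}$. This is the matrix Chernoff bound [24].

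### 3.1 Product Kernels and Random Probes

We call $K$ a *product kernel* with parameters $(p,k)$ if we are given vectors $u_j(i)\in R^k$ of norm at most one such that

$$K_{i,i'}=\langle\phi(i),\phi(i')\rangle,\qquad\phi(i)=u_1(i)\otimes\cdots\otimes u_p(i).$$

**Lemma 3.1.** *For any samples, any $\gamma>0$ and any $\delta\in(0,1/2]$, one can construct a product kernel that, with probability at least $1-\delta$, is entrywise within $\delta$ of the Gaussian kernel matrix. With $L=\log(nl/\delta)$, its parameters are $p=O(nL)$ and $k=O(L)$, and the construction costs $nlL^{O(1)}$ operations.*

*Proof.* Rescale so that $\gamma=1/2$. Put $J=\lceil3\ln(nl^2/\delta)\rceil$ and $p=nJ$. Choose $A$ so that $\delta_1=e^{-A^2/2}$ is a small constant multiple of $\delta/p$.

The Gaussian kernel is a product of $n$ one-dimensional kernels. Sort each coordinate and shorten every gap longer than $A$ to length $A$. This changes each one-dimensional kernel by at most $\delta_1$, and after a shift the values lie in $[0,lA]$. The trigonometric functions below can then be evaluated with $O(L)$ angle doublings.

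For a period $\rho\in[16A,32A]$, Poisson summation gives

$$\sum_{\nu\in Z}e^{-(x-\nu\rho)^2/2}=\sum_{\nu\in Z}w_\nu\cos\frac{2\pi\nu x}{\rho},\qquad w_\nu=\frac{\sqrt{2\pi}}{\rho}e^{-2\pi^2\nu^2/\rho^2}.$$

The left side equals $e^{-\mathrm{dist}(x,\rho Z)^2/2}+O(\delta_1)$. The weights sum to $1+O(\delta_1)$, and those with $|\nu|>\lceil6A^2\rceil$ sum to $O(\delta_1)$. Drop these and normalize the remaining weights. The numbers $\sqrt{w_\nu}\cos(2\pi\nu x/\rho)$ and $\sqrt{w_\nu}\sin(2\pi\nu x/\rho)$ then form a unit vector $u^\rho(x)$ of dimension $O(A^2)$, with

$$\langle u^\rho(x),u^\rho(x')\rangle=e^{-\mathrm{dist}(x-x',\rho Z)^2/2}+O(\delta_1).$$

For each coordinate, draw $J$ independent periods with $1/\rho$ uniform on $[1/(32A),1/(16A)]$. Apply the $J$ maps $u^\rho$ to that coordinate divided by $\sqrt J$.

Fix two samples and a coordinate, and let $x\ge0$ be their scaled difference. If $x\le8A$, then $\mathrm{dist}(x,\rho Z)=x$. The $J$ factors multiply to $e^{-Jx^2/2}+O(J\delta_1)$, as required.

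If $x>8A$, the true value is at most $\delta_1$. The ratio $x/\rho$ is uniform on an interval of length $a>1/4$. It is within $1/16$ of an integer with probability at most $(a+1)/(8a)\le5/8$. Otherwise $\mathrm{dist}(x,\rho Z)\ge A$. So, except with probability $(5/8)^J\le\delta/(nl^2)$, some factor is $O(\delta_1)$, and hence so is the product.

A union bound and multiplication over the coordinates give total error $O(p\delta_1)\le\delta$. □

**Lemma 3.2.** *For $0\le p'\le p$ there is a random vector $g\in(R^k)^{\otimes p'}$, called a probe, such that*

$$\mathbb E\langle g,w\rangle^2=\|w\|^2,\qquad\mathbb E\langle g,w\rangle^4\le9\|w\|^4,\qquad\forall w.$$

*Sampling it in implicit form, and evaluating it on a tensor product of $p'$ vectors, each cost $O(kp^3)$ operations.*

*Proof.* Let $\chi=2p$. Take independent $\chi\times k\chi$ matrices $S_1,\dots,S_{p'}$ with independent $N(0,1/\chi)$ entries. Start from $w\otimes e_1\in(R^k)^{\otimes p'}\otimes R^\chi$. Apply $S_{p'}$ to the last two factors, then apply $S_{p'-1}$ to the last two factors of the result, and so on. Define $\langle g,w\rangle$ as the inner product of the final vector with an independent standard normal vector in $R^\chi$.

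For a fixed matrix $X$, the variable $\|S_jX\|_F^2$ has mean $\|X\|_F^2$ and variance $(2/\chi)\|XX^T\|_F^2\le\|X\|_F^4/p$. Each stage therefore preserves the second moment of the norm and multiplies its fourth moment by at most $1+1/p$. The last inner product contributes a factor 3 to the fourth moment, and $3e<9$. On a tensor product, each stage is one matrix-vector product. □

By polarization and the Cauchy–Schwarz inequality,

$$\mathbb E\,\langle g,v\rangle\langle g,w\rangle=\langle v,w\rangle,\qquad\mathrm{Var}\big(\langle g,v\rangle\langle g,w\rangle\big)\le9\|v\|^2\|w\|^2.\tag{3.1}$$

### 3.2 One Class with a Large Update

Averaging over $a$ probes gives an error of order $a^{-1/2}$. The next lemma obtains order $a^{-1}$, up to a logarithm, at each sample.

**Lemma 3.3.** *Fix $\zeta\in(0,1/2]$. Let $K$ be a product kernel on $t$ samples. Suppose we are given $c\in R^t$, a positive number $B\ge c^TKc$ and an integer $a\ge1$. Put $\Lambda=\ln(8pka)$. In $O((pk)^{O(1)}(t+a)a^{\omega-1+\zeta})$ operations one can compute a random vector $U\in R^t$ such that, for each $i$,*

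$$\Pr\Big[\,|U_i-(Kc)_i|\le288\sqrt{p\Lambda B}/a\,\Big]\ge3/4.$$

*Proof.* Put $\lambda=288\Lambda B/a$ and $\phi_{>j}(i)=u_{j+1}(i)\otimes\cdots\otimes u_p(i)$, with $\phi_{>p}(i)=1$. Start with $v_0(i)=e_1\in R^a$. For $j=1,\dots,p$, define

$$\bar v_j(i)=v_{j-1}(i)\otimes u_j(i)\in R^{ak},\qquad W_j=\sum_ic_i\,\bar v_j(i)\,\phi_{>j}(i)^T.$$

The matrix $W_j$ is never formed. With $a$ fresh probes, compute

$$Z_j=a^{-1/2}[W_jg_1,\dots,W_jg_a].$$

Factor $Z_j^TZ_j+\lambda I=L_jL_j^T$, and set

$$V_j=Z_jL_j^{-T},\qquad v_j(i)=V_j^T\bar v_j(i),\qquad P_j=I-V_jV_j^T=\lambda(Z_jZ_j^T+\lambda I)^{-1}.$$

Each $V_j$ has norm at most one, so $\|\bar v_j(i)\|\le1$. The matrix $W_{j+1}$ is a rearrangement of the entries of $V_j^TW_j$. Hence $\|W_j\|_F^2\le\|W_1\|_F^2=c^TKc\le B$.

*The estimate.* The number $\bar v_j(i)^TW_j\phi_{>j}(i)$ equals $(Kc)_i$ for $j=1$. Inserting $V_jV_j^T$ before $W_j$ turns it into the corresponding number for $j+1$. Telescoping gives

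$$(Kc)_i=v_p(i)^T\sum_{i'}c_{i'}v_p(i')+\sum_{j=1}^p\big\langle W_j^TP_j\bar v_j(i),\ \phi_{>j}(i)\big\rangle.\tag{3.2}$$

We compute the first term exactly. We estimate each of the other terms by averaging the estimator in (3.1) over $a$ further probes. These are independent for different $j$ and independent of all the $Z_j$. The result is $U_i$.

*The error.* Fix $j$ and condition on $W_j$. Put $\Sigma=W_jW_j^T$ and $\xi=W_jg$. Markov's inequality gives $\Pr[\|\xi\|^2>36B]\le1/36$. By Lemma 3.2 and the Cauchy–Schwarz inequality, for every $v$,

$$\mathbb E\big[\langle v,\xi\rangle^2\,1\{\|\xi\|^2>36B\}\big]\le3v^T\Sigma v\cdot\tfrac16.$$

So the truncated vector $\bar\xi=\xi\,1\{\|\xi\|^2\le36B\}$ has second moment matrix $\bar\Sigma\succeq\Sigma/2$.

Let $A=\bar\Sigma+\lambda I$. The $a$ independent matrices $A^{-1/2}\bar\xi\bar\xi^TA^{-1/2}/a$ have norms at most $36B/(a\lambda)=1/(8\Lambda)$. Add the deterministic matrix $\lambda A^{-1}$, cut into equal pieces that obey the same bound. The total has mean $I$. By the matrix Chernoff bound, with probability at least $1-ake^{-\Lambda}=1-1/(8p)$,

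$$Z_jZ_j^T+\lambda I\succeq A/2\succeq\Sigma/4.$$

In that case $P_j\Sigma P_j\preceq4\lambda^2(Z_jZ_j^T+\lambda I)^{-1}\preceq4\lambda I$, so that $\|W_j^TP_j\bar v_j(i)\|^2\le4\lambda$.

With probability at least $7/8$ this holds for all $j$. Given such matrices $Z_j$, the estimate $U_i$ is unbiased, and by (3.1) its variance is at most $36p\lambda/a$. By Chebyshev's inequality, its squared error exceeds $288p\lambda/a=288^2p\Lambda B/a^2$ with probability at most $1/8$.

*The cost.* Let $X_j$ be the $t\times ak$ matrix with rows $\bar v_j(i)$. Let $R_j$ and $R_j'$ be the $t\times a$ matrices of values $\langle g,\phi_{>j}(i)\rangle$ for the two sets of probes. Then $Z_j=a^{-1/2}X_j^T\mathrm{diag}(c)R_j$, and the vectors $v_j(i)$ are the rows of $X_jV_j$. The $j$th estimate in (3.2) is the inner product of the $i$th rows of $R_j'$ and

$$a^{-1}X_jP_j\big(X_j^T\mathrm{diag}(c)R_j'\big).$$

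Cutting all products into $a\times a$ blocks gives the stated cost. □

### 3.3 All Classes Together

Define

$$M(t)=\min\{\,t^{9/5}+tm,\ \ m\,t^{(\omega+1)/2}\,\}.$$

**Theorem 3.4.** *Fix $\zeta\in(0,1/2]$. Let $K$ be a product kernel on $t$ samples, let $\Delta\in R^{t\times m}$, and let $\eta,\delta\in(0,1/2]$. With probability at least $1-\delta$, an $\eta$-product of $\Delta$ can be computed in*

$$O\Big(\big(pk\log\tfrac{tm}{\eta\delta}\big)^{O(1)}\,\eta^{-3}\,t^{\zeta}M(t)\Big)$$

*operations.*

*Proof.* Every estimate below is correct with probability at least $3/4$. We repeat it $O(\log(tm/\delta))$ times and take the median, so that all estimates are correct together with probability at least $1-\delta$. Factors polynomial in $p$, $k$ and the logarithm are omitted from the counts.

*Weights of the classes.* Put $w_r=\sum_i\Delta_{i,r}\phi(i)$. Then $(K\Delta)_{i,r}=\langle\phi(i),w_r\rangle$ and $\sum_r\|w_r\|^2=\|\Delta\|_K^2$. By Lemma 3.2 and Chebyshev's inequality, the mean of $\langle g,w_r\rangle^2$ over 128 probes has relative error at most $1/2$ with probability at least $3/4$. The same probes serve all classes. In $O(tm)$ operations we thus obtain numbers $B_r$ with

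$$\|w_r\|^2\le B_r\le3\|w_r\|^2.$$

For classes with $B_r=0$ we output zero. For the others put $b_r=tB_r/\sum_{r'}B_{r'}$, so that

$$\sum_rb_r=t.\tag{3.3}$$

For (2.5), it suffices to compute each entry of column $r$ with squared error at most $\eta^2B_r/(3b_r)$.

*Classes with $b_r>t^{2/3}$.* Lemma 3.3 achieves this accuracy with $a$ of order $\sqrt{b_r}/\eta$. By (3.3), the total cost is at most $\eta^{-3}t^\zeta$ times

$$\sum_{r:\,b_r>t^{2/3}}t\,b_r^{(\omega-1)/2}\le t^2\cdot t^{(\omega-3)/3}=t^{1+\omega/3}\le t^{9/5}.$$

*Classes with $b_r\le t^{2/3}$.* Group these classes by the smallest power of two $N\ge\max\{1,b_r\}$. There are $O(\log2t)$ groups. For each group take $N'=N\lceil108/\eta^2\rceil$ probes, and let $R$ be the $t\times N'$ matrix of their values on the vectors $\phi(i)$. Output $R(R^T\Delta')/N'$, where $\Delta'$ consists of the columns of the group. By (3.1), each entry has variance at most $\eta^2B_r/(12b_r)$, which suffices by Chebyshev's inequality.

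Forming $R$ costs $O(\eta^{-2}t^{5/3})$, and the group with $N=1$ costs $O(\eta^{-2}tm)$. By (3.3), every other group has at most $\min\{m,2t/N\}$ classes. It therefore needs $O(\eta^{-2})$ matrix products whose dimensions are $t$, $t^x$ and $t^y$ in some order, where

$$x\le2/3,\qquad y\le1-x,\qquad t^y\le m.$$

There are three cases.

1. If $1/3\le x\le2/3$, split off $(1/3,1/3,1/3)$. Subadditivity gives $\omega(1,x,1-x)\le\omega/3+1<9/5$.
2. If $x\le0.24$, put $y'=\max\{y,4/5\}$. Then $\omega(1,x,y)\le\omega(y',0.3y',y')+1-y'=1+y'$.
3. If $0.24\le x\le1/3$, the first two cases show that $\omega(1,x,1-x)\le9/5$ at both endpoints. Convexity gives the same bound between them.

Each product thus costs $O(t^\zeta(t^{9/5}+tm))$. The constant is uniform, because $x$ and $y$ can be rounded up to a finite grid depending only on $\zeta$.

This proves the first bound in $M(t)$. For the second, apply Lemma 3.3 to every class with $a$ of order $\sqrt t/\eta$. □

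## 4 The Total Cost of Training

**Theorem 4.1.** *For every $\zeta>0$ there are a constant $\kappa$ and a randomized algorithm with the following property. For any $l$ samples in $R^n$ with $2\le m\le l$ classes, any $\gamma>0$ and any $\beta,\epsilon\in(0,1]$, it returns an $\epsilon$-solution of (2.1) for the Gaussian kernel with probability at least $1-l^{-2}$. It uses*

$$O\Big(\Big(\frac n{\beta\epsilon}\Big)^{\kappa}\,l^\zeta\,\min\big\{l^{9/5}+lm,\ m\,l^{(\omega+1)/2}\big\}\Big)$$

*real RAM operations.*

*Proof.* We may assume $\zeta\le1$. Take $D=\lceil16/\zeta\rceil$. Construct the product kernel of Lemma 3.1 and train on it as in Theorem 2.4. Compute the gradient updates by Theorem 3.4, with $\zeta/4$ in place of $\zeta$.

The output fails to be an $\epsilon$-solution for the Gaussian kernel with probability at most $2(3T)^D\delta$. By (2.3), $T\le33C(l/\tau)^2$. Since $l/\tau\ge18$, this probability is at most

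$$2(99C)^D(l/\tau)^{2D-C}\le l^{-2}$$

when $C$ is large enough.

For the cost, write $T=QT_0$, where $T_0=O(\tau^{-1}\log(l/\tau))$. There are $T^{D-d}$ calls at level $d\ge1$, and each computes $T$ products on at most $Q^d$ samples. The ratio $M(t)/t$ is nondecreasing and $Q^D\le2^Dl$. Hence

$$T^{D-d}M(Q^d)\le T_0^DM(Q^D)=O(T_0^DM(l)).$$

The $T^D$ calls at level 0 cost $O(T_0^D\,l\,(m/\tau+pk))$ in total. Finally,

$$T\eta^{-3}=O(Q^4T_0^4\tau^{-9/2}),\qquad Q^4\le16\,l^{\zeta/4}.$$

The total is therefore $l^{\zeta/2}M(l)$ times a polynomial in $n$, $1/(\beta\epsilon)$ and $\log l$, whose degree depends only on $\zeta$. □

The same proof applies to any product kernel, with $pk$ in place of $n$. An example is the polynomial kernel $\langle\mathbf x,\mathbf x'\rangle^p$ on the unit ball.

## 5 A Matching Conditional Lower Bound

The Orthogonal Vectors problem asks whether two sets $\mathcal U,\mathcal V$ of $N$ vectors with entries in $\{0,1\}$ contain an orthogonal pair $a\in\mathcal U$, $b\in\mathcal V$. The *Orthogonal Vectors hypothesis*, in the form used here, states that no randomized algorithm solves it in dimension $\lceil(\log N)^{3/2}\rceil$ in time $O(N^{2-\zeta})$, for any $\zeta>0$.

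On the word RAM this follows from the randomized Strong Exponential Time Hypothesis [26]. Our reduction works on the real RAM and, for rational $\beta$, on the word RAM.

We first show that a strict optimum is the only point passing the stopping test.

**Lemma 5.1.** *Let $\alpha^\circ$ be feasible with $z_i^\circ=e_{r(i)}$ for every $i$. Call sample $i$ strict if*

$$F_{i,r(i)}(\alpha^\circ)>F_{i,r}(\alpha^\circ)+\beta\epsilon,\qquad\forall r\ne r(i).$$

*If an $\epsilon$-solution $\alpha$ agrees with $\alpha^\circ$ on all samples that are not strict, then $\alpha=\alpha^\circ$.*

*Proof.* Write $F=F(\alpha)$ and $F^\circ=F(\alpha^\circ)$. Since $K$ is positive semidefinite,

$$0\le\langle F-F^\circ,\alpha-\alpha^\circ\rangle=\sum_i\sum_{r\ne r(i)}z_{i,r}\Big[(F_{i,r(i)}-F_{i,r})-(F^\circ_{i,r(i)}-F^\circ_{i,r})\Big].$$

Suppose that $z_{i,r}>0$ for some $r\ne r(i)$. Then $i$ is strict, and (2.2) makes the corresponding bracket negative. So every nonzero term of the sum is negative, and there can be none. □

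**Theorem 5.2.** *Fix $\beta\in(0,1]$, $\epsilon\in(0,1/4]$ and $\theta\in(0,1]$. Suppose that, for some $\kappa$ and some $\zeta>0$, a randomized algorithm runs in time $O(n^\kappa l^{1+\theta-\zeta})$ on all Gaussian kernel instances with $m\le l^\theta$. Suppose also that, with probability at least $2/3$, it lists the support vectors of some $\epsilon$-solution. Then the Orthogonal Vectors hypothesis is false in the same machine model.*

*Proof.* We may assume that $\zeta\le\theta$ and that $N$ is large.

*Encoding the vectors.* Pad the vectors with zeros and regard them as $s\times s$ matrices, where $s=O((\log N)^{3/4})$. Choose a prime $q\in[40s,80s]$. For a matrix $a$, let $a(\xi)\in\mathbb F_q^s$ be the vector of polynomials of degree less than $s$ whose value at $\xi=j$ is the $j$th row of $a$. Put $P_{ab}(\xi)=\langle a(\xi),b(\xi)\rangle$. Since $q>s$, the pair $a,b$ is orthogonal exactly when $P_{ab}$ vanishes at $1,\dots,s$.

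Split $\mathcal V$ into $O(N^{1-\theta})$ parts of size at most $N^\theta/4-1$. Enumerate the parts $\mathcal V'$, and the $q^{s-1}$ polynomials $P$ of degree at most $2s-2$ that vanish at $1,\dots,s$. For each choice, it suffices to decide whether there is a *match*, that is, a pair $a\in\mathcal U$, $b\in\mathcal V'$ with $P_{ab}=P$.

Define vectors indexed by $(\xi,w)\in\mathbb F_q\times\mathbb F_q^s$ by

$$v_b(\xi,w)=1\{w=b(\xi)\},\qquad u_a(\xi,w)=1\{\langle a(\xi),w\rangle=P(\xi)\}.$$

Append $q$ zero coordinates to all of them, and let $v_*$ be the indicator of these new coordinates. Distinct polynomials of degree at most $2s-2$ agree at fewer than $q/20$ points. Therefore:

- $\|v_b\|^2=q$ and $0\le\langle v_b,v_{b'}\rangle\le q/20$ for distinct $b,b'\in\mathcal V'\cup\{*\}$;
- $v_*$ is orthogonal to all the other vectors;
- $\langle u_a,v_b\rangle=q$ for a match, and $0\le\langle u_a,v_b\rangle\le q/20$ otherwise.

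*The training set.* Put

$$n=2(q^{s+1}+q),\qquad J=n^2,\qquad\gamma=\frac{\beta}{8Jq}.$$

The classes are the pairs $(b,e)$ with $b\in\mathcal V'\cup\{*\}$ and $e\in\{\pm e_1,\pm e_2\}\subset R^2$. There are two kinds of samples.

- For every $b$ and each of the eight ordered perpendicular pairs $(e,e')$, take $J$ copies of the *anchor* $(2e+e')\otimes v_b$, with label $(b,e)$. For these samples set $r(i)=(b,e')$.
- For every $a\in\mathcal U$, take the *query* $4e_1\otimes(v_*+u_a)$, with label $(*,e_1)$. For these samples set $r(i)=y_i$.

Let $\alpha^\circ$ be given by $z_i^\circ=e_{r(i)}$. Its query rows are zero. Under $\alpha^\circ$, the score of class $(b,e)$ at $\mathbf x$ is

$$J\sum_{e'\perp e}\Big[K\big(\mathbf x,(2e+e')\otimes v_b\big)-K\big(\mathbf x,(2e'+e)\otimes v_b\big)\Big].$$

The four anchors in this sum have equal norms, and their signed sum is $2e\otimes v_b$. Expand each kernel value using $0\le\exp(-x)-1+x\le x^2/2$ for $x\ge0$. The constant terms cancel, and the linear terms give

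$$4J\gamma\langle\mathbf x,e\otimes v_b\rangle=\frac{\beta}{2q}\langle\mathbf x,e\otimes v_b\rangle.\tag{5.1}$$

All sample coordinates lie in $[-2,4]$, so squared distances between samples are at most $36n$. At every sample, the score thus differs from (5.1) by at most $J(36\gamma n)^2\le21\beta/q^2\le\beta/20$.

*Reading the answer.* Up to errors of $1/20$, the values of $F_{i,r}(\alpha^\circ)/\beta$ are as follows.

| Sample | Class $r(i)$ | Other classes |
|---|---|---|
| anchor | $1/2$ | at most $1/20$ |
| query without a match | $1$ | at most $1/10$ |
| query matched with $b$ | $1$ | equal to $2$ for class $(b,e_1)$ |

In the first row, the anchor's own class has approximate score $\beta$ and so contributes the value $0$. Since $\epsilon\le1/4$, all anchors and all unmatched queries are strict.

If there is no match, Lemma 5.1 shows that every $\epsilon$-solution equals $\alpha^\circ$. No query is then a support vector.

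If there is a match, the last row shows that $\alpha^\circ$ is not an $\epsilon$-solution. By Lemma 5.1, an $\epsilon$-solution with zero query rows would have to equal $\alpha^\circ$. Hence every $\epsilon$-solution has a query among its support vectors.

*The running time.* The numbers $n$, $J$ and $q^{s-1}$ are $N^{o(1)}$. Each instance has $N\le l\le N^{1+o(1)}$ and $m\le N^\theta\le l^\theta$, and it can be written down in time $N^{1+o(1)}$. There are $N^{1-\theta+o(1)}$ instances. Running the algorithm $O(\log N)$ times on each and taking majorities solves Orthogonal Vectors in time $N^{2-\zeta+o(1)}$. □

**Corollary 5.3.** *Fix $\beta\in(0,1]$ and $\epsilon\in(0,1/4]$. For $\theta\in(0,1]$, let $x(\theta)$ be the infimum of the numbers $x$ such that a randomized algorithm finds an $\epsilon$-solution in $O(n^{O(1)}l^x)$ real RAM operations on all Gaussian kernel instances with $m\le l^\theta$. If the Orthogonal Vectors hypothesis holds on the real RAM, then*

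$$1+\theta\le x(\theta)\le\max\{9/5,\ 1+\theta\}.$$

*In particular, $x(\theta)=1+\theta$ for $\theta\ge4/5$, and $x(\theta)<2$ if and only if $\theta<1$.*

*Proof.* Combine Theorems 4.1 and 5.2. □

## 6 Conclusions

At fixed regularization and tolerance, and in dimension $l^{o(1)}$, Crammer and Singer's Gaussian machine can be trained in $O(l^{\zeta}(l^{9/5}+lm))$ real arithmetic operations for every $\zeta>0$. For $m\ge l^{4/5}$ this is almost linear in the number of variables, and the exponent is optimal for $\epsilon\le1/4$ under the Orthogonal Vectors hypothesis. The simplex constraints of the model are used twice. They bound the initial gap independently of $m$, and they make the convergence analysis depend only on the largest gradient error in each row.

The optimal exponent for fewer than $l^{4/5}$ classes remains open. The lower bound concerns the test (2.2), and we have not proved it for the weaker test of [17] or for accuracy in the objective value alone. Finally, the algorithm relies on fast matrix multiplication and has large polynomial factors in $n$ and $1/(\beta\epsilon)$, so we make no claim about its practical speed.
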